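# Lower bounds for variable selection in case-cohort studies with many risk factors

Claude

*Autonomous unpublished manuscript*

## Summary

The number of cases is commonly treated as the effective sample size of a case-cohort study. We show that, for a rare disease, this can fail for every variable selection method once there are logarithmically many risk factors of fixed effect size. We consider the proportional hazards model for a cohort of size $n$, under a mild condition on follow-up. The $d$ covariates are bounded, time-independent and conditionally nondegenerate, their distribution is unknown, and $k$ of them have bounded nonzero effects. We give an explicit effective sample size that must be at least of order $\log(d-k+1)$ for reliable selection of fixed effects, and that suffices when it exceeds a multiple of $k^2\log(nd)$. For a rare disease with $m$ cases and subcohort fraction $\alpha$, its worst-case order is $\alpha m$ if censoring may depend on the covariates, and $\alpha^{2/3}m$ if it may not. In an example with small equal effects, independent censoring and a very rare disease, selection is first possible, then impossible, and then possible again as $k$ increases. The usual weighted estimator is inconsistent in part of the first range. The procedures attaining our upper bounds are not designed to be computationally efficient.

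*Some key words*: Case-cohort design; Diverging number of parameters; Effective sample size; Minimax lower bound; Rare disease; Survival analysis; Variable selection.

## 1. Introduction

In the case-cohort design of Prentice (1986), covariates are measured on the subjects who fail and on a random subcohort. The design is most attractive for a rare disease, where a subcohort about as large as the group of cases is a small part of the cohort. Such a subcohort is expected to preserve a fixed share of the information. This presumes that it contains subjects who resemble the cases. When many risk factors act together, the cases come from the tail of the risk distribution, which a small subcohort may not reach.

Nan et al. (2004) derived the semiparametric information bound for case-cohort data in fixed dimension, with sampling probabilities bounded away from zero; see also Zhang & Goldstein (2003). For binary regression with rare events and fixed slopes, Wang (2020) and Wang et al. (2021) showed that the number of cases determines the rate of estimation when at least comparably many controls are kept. Wang et al. (2026) extended this to variable selection in diverging dimension, under a boundedness condition involving the relative odds. For a fully observed cohort, Bradic et al. (2011) and Huang et al. (2013) studied penalized partial likelihood with many more covariates than subjects.

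Our starting point is the work of Ni et al. (2016). They penalized the weighted pseudo-partial likelihood of Kalbfleisch & Lawless (1988) and obtained an oracle property when $d^5/n\to0$, allowing the number $k$ of nonzero coefficients to diverge. They argued that effects of clinical interest have a fixed minimum size. Their simulations let the number of such effects grow, and use the number of cases as the measure of information. With time-independent covariates, however, their regularity conditions keep the Euclidean norm of the coefficient vector bounded, as we show in § 3·2. This leaves open how far selection consistency can be extended when fixed effects accumulate and the disease is rare. We know of no earlier lower bound for that problem.

We answer the question up to a factor of order $k^2\log n$ when $d\ge2k$, under the conditions in § 3·2. These allow the relative risks to be unbounded and place no lower bound on the event rate or sampling fraction. Theorems 1 and 2 show that $\log d$ can be about as large as an explicit effective sample size, and no larger. Theorem 3 finds the worst case of this quantity, which is reached with only logarithmically many risk factors. For example, suppose that the subcohort size and the number of cases are both of order $n^\theta$, and that $d$ is polynomial in $n$. Then no method is uniformly consistent if $\theta<1/2$, or if $\theta<2/5$ when censoring is known to be independent. Both exponents are sharp for $k$ of order $\log n$. Theorem 4 treats small equal effects, where the difficulty need not be monotone in $k$. Theorem 5 shows that the weighted estimator can fail strictly before the limit is reached.

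## 2. Effective sample sizes for case-cohort designs

The cohort consists of $n\ge3$ independent copies of $(T,C,Z)$, where $T$ is the failure time, $C\le1$ is the censoring time, and $Z\in\mathbb R^d$ does not depend on time. Put $X=\min(T,C)$ and $\Delta=I(T\le C)$. We call the distribution of $(T,C,Z)$ a *Cox law* if $T$ and $C$ are independent given $Z$, and $T$ has conditional hazard $\lambda_0(t)\exp(\beta^{\rm T}Z)$ (Cox, 1972). We write $\Lambda_0(t)=\int_0^t\lambda_0(v)\,{\rm d}v$ and require $0<\Lambda_0(1)<\infty$. The baseline hazard and the distributions of censoring and covariates are unknown. The target is $S=\{j:\beta_j\ne0\}$.

A simple random sample of $\tilde n=\alpha n\ge1$ subjects, drawn independently of the cohort data, forms the subcohort. Its membership indicators are $\xi_i$. We observe $(X_i,\Delta_i,\xi_i)$ for everyone, and $Z_i$ if $\Delta_i=1$ or $\xi_i=1$.

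Define the risk of a subject as $r(z)=\Lambda_0(1)\exp(\beta^{\rm T}z)$, and let

$$
m=nE\min\{r(Z),1\},\qquad m_1=nE\min\{r(Z),\alpha\},\qquad m_2=m_1+nE\min\{r(Z)^3,1\}. \tag{1}
$$

Under Condition 3 below, $m$ is within constant factors of the expected number of cases. The effective sample size will be $m_1$ when censoring may depend on the covariates, and $m_2$ when it may not.

To interpret (1), consider subjects with a given risk $r\le1$. About a fraction $r$ of them become cases and a fraction $\alpha$ enter the subcohort, and a comparison of the two groups is limited by the smaller one. The comparable weight $r\alpha/(r+\alpha)$ underlies the fixed-dimensional information matrix of Wang et al. (2021, Theorem 4), and a similar measure of overlap goes back to Bennett (1976). The cubic term comes from comparing cases with each other. Depletion tilts the failure time distribution of a case by an amount of order $r$, so each case supplies information of order $r^2$. Covariate-dependent censoring can imitate this tilt.

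If $r(Z)$ stays within constant factors of $m/n$, then $m_1$ is of order $\min(m,\tilde n)$, in agreement with the usual rule.

## 3. Variable selection with unbounded relative risks

### 3·1. *A selection procedure based on counts*

Suppose that an upper bound $k\ge1$ on $|S|$ is available. Let $\mathcal A$ consist of all intersections of at most four open or closed half-spaces whose normal vectors have at most $2k$ nonzero entries, zero normals being allowed. For $A\in\mathcal A$, an interval $J\subset[0,1]$ and $t\in[0,1]$, define the observable counts

$$
N(A,J)=\sum_{i=1}^n\Delta_iI(Z_i\in A,\,X_i\in J),\qquad R(A,t)=\sum_{i=1}^n\xi_iI(Z_i\in A,\,X_i\ge t).
$$

Put $V=128k\log(nd)$. A Cox law $Q$ with covariates in $[-1,1]^d$ and at most $k$ nonzero coefficients is called *compatible* if, for all $A$, $J$ and $t$,

$$
\big|N(A,J)^{1/2}-\{E_QN(A,J)\}^{1/2}\big|\le V^{1/2},\qquad
\big|R(A,t)^{1/2}-\{E_QR(A,t)\}^{1/2}\big|\le V^{1/2}. \tag{2}
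$$

Let $\hat\beta_1$ be the coefficient vector of a compatible law with the fewest nonzero coefficients. Define $\hat\beta_2$ in the same way, using only laws under which $C$ is independent of $(T,Z)$. Either estimator is zero if there is no such law. Their supports are denoted by $\hat S_1$ and $\hat S_2$. Our results hold however ties are broken, with probabilities read as inner probabilities if necessary.

This construction combines minimum distance estimation (Yatracos, 1985) with the choice of the simplest model in a confidence set (Donoho, 1988). Its purpose is to establish what is statistically possible.

### 3·2. *Regularity conditions*

Let $Z_{-j}$ denote $Z$ without its $j$th component. We use the following conditions, with a constant $K\ge1$.

*Condition* 1. At most $k$ components of $\beta$ are nonzero, and $\max_j|\beta_j|\le K$.

*Condition* 2. For every $j$, $|Z_j|\le1$ and ${\rm var}(Z_j\mid Z_{-j})\ge1/K$ almost surely.

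*Condition* 3. For $0\le t\le1$, ${\rm pr}(C\ge t\mid Z)\ge K^{-1}\exp\{-K\Lambda_0(t)e^{\beta^{\rm T}Z}\}$ almost surely.

*Condition* 4. The censoring time is independent of $(T,Z)$, and ${\rm pr}(C=1)\ge1/K$.

Let $\mathcal P_1(K)$ be the class of Cox laws satisfying Conditions 1–3, and $\mathcal P_2(K)$ the subclass that also satisfies Condition 4.

Condition 1 bounds individual effects but allows relative risks that are exponential in $k$. Condition 2 permits dependence among the covariates, provided none is nearly determined by the others. Condition 3 is weaker than a uniform lower bound on the probability of complete follow-up. It allows, for instance, a competing cause of exit whose hazard is at most $K$ times that of the disease. Condition 4 implies Condition 3.

For comparison, let $\eta=\beta^{\rm T}Z$ and let $I_n$ be the information matrix of Ni et al. (2016). Bounding a variance by a second moment gives

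$$
\beta^{\rm T}I_n\beta\le E(\Delta\eta^2)\le2E(e^\eta)+\Lambda_0(1).
$$

The last step uses $\eta^2\le2e^\eta$ for $\eta\ge0$, and $E(\Delta\mid Z)\le\Lambda_0(1)e^\eta$ with $\eta^2e^\eta\le1$ for $\eta<0$. Their Conditions 1 and 3, with bounds uniform in $n$, control the right-hand side, and their Condition 4 bounds the eigenvalues of $I_n$ from below. Thus $\|\beta\|_2$ is bounded in their theory. The results below concern extensions of their theorems and do not contradict them.

### 3·3. *Lower and upper bounds*

The first theorem starts from an arbitrary collection of known risk factors and asks whether one more can be found. All proofs are in the Appendix.

**Theorem 1.** *Let $a\in\{1,2\}$, $0<b\le1$ and $M=d-k+1\ge2$. Take any random vector $W\in\mathbb R^{k-1}$, any $\gamma\in\mathbb R^{k-1}$ and any $\lambda>0$. There are Cox laws $P_k,\ldots,P_d$ with the following properties.*

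(i) *Under $P_j$, the baseline hazard is $\lambda$ and $(Z_1,\ldots,Z_{k-1})$ is distributed as $W$. The first $k-1$ coefficients are $\gamma$, the $j$th is $b$, and the rest are zero.*

(ii) *If $\gamma$ and $W$ obey the bounds in Conditions 1 and 2, then every $P_j$ belongs to $\mathcal P_a(10K)$.*

(iii) *The laws share the same value of $m_a$. For an absolute constant $K_0$ and every selection rule $\hat S$,*

$$
\frac1M\sum_{j=k}^dP_j(\hat S=S)\le\min\left\{\frac1M+(K_0b^2m_a)^{1/2},\ \frac{K_0b^2m_a+\log2}{\log M}\right\}. \tag{3}
$$

Under these laws $r(Z)$ is within a factor $e$ of $\lambda\exp(\gamma^{\rm T}W)$. The bound therefore applies to any prescribed distribution of risk, up to that factor. The rule may know the whole family of laws.

If $K_0b^2m_a\le(\log M)/20$, then (3) is at most $3/4$; use the first bound for $M\le3$ and the second otherwise. An estimator with sup-norm error below $b/2$ identifies $j$. Hence no estimator has a uniform sup-norm rate faster than $\min\{1,(m_a^{-1}\log M)^{1/2}\}$.

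**Theorem 2.** *There is a constant $K_1$, depending only on $K$, with the following property. Let $P\in\mathcal P_1(K)$, and let $b\in(0,1]$ be a lower bound on its nonzero $|\beta_j|$. With probability at least $1-1/n$, the following statements hold.*

(i) *If $m_1\ge K_1k^2\log(nd)$, then*

$$
\|\hat\beta_1-\beta\|_\infty^2\le K_1k^2\log(nd)/m_1.
$$

*If $b^2m_1>K_1k^2\log(nd)$, then $\hat S_1=S$.*

(ii) *If $P\in\mathcal P_2(K)$ and $b^3m_2>K_1k^2\log(nd)$, then $\hat S_2=S$.*

For fixed $b$ and $d\ge2k$, the necessary and sufficient values of $m_a$ differ by a factor of order at most $k^2\log n$. For $a=1$, this is also true uniformly in $b$. The gap is a power of $\log n$ when $k$ is of order $\log n$, which is enough for all the phenomena below.

## 4. Least favourable distributions of risk

An investigator can often anticipate the number of cases without knowing how risk is distributed. The next theorem determines what can then be guaranteed. For $m_0>0$ and $0<b\le1$, let $\mathcal W_a$ consist of the laws in $\mathcal P_a(K)$ for which $m\ge m_0$ and all nonzero $|\beta_j|$ are at least $b$. Put

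$$
m_1^*=\alpha m_0,\qquad m_2^*=\alpha^{2/3}m_0.
$$

**Theorem 3.** *Suppose that $K\ge600$, $m_0\le n\alpha^{1/3}/6$ and $1+\log\{n/(\alpha m_0)\}\le k<d$. There are absolute constants $K_2,\kappa_0>0$ such that, for $a=1,2$:*

(i) *$m_a^*\le\inf_{\mathcal W_a}m_a\le K_2m_a^*$;*

(ii) *if $b^2m_a^*\le\kappa_0\log(d-k+1)$, every selection rule errs with probability at least $1/4$ under some law in $\mathcal W_a$;*

(iii) *if $b^{a+1}m_a^*>K_1k^2\log(nd)$, then $\hat S_a=S$ with probability at least $1-1/n$ under every law in $\mathcal W_a$.*

The quantity $\alpha m$ is of the order of the expected number of cases inside the subcohort. It is also the effective size obtained by applying Theorem 2 to the subcohort alone, regarded as a fully observed cohort. Thus, when censoring may depend on the covariates, measuring all the other cases improves the worst-case guarantee by no more than the gap between our bounds. Under independent censoring, those cases multiply the worst-case effective size by a factor of order $\alpha^{-1/3}$. Measuring the entire cohort would multiply it by $\alpha^{-1}$.

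If $m_0$ and $\tilde n$ are of order $n^\theta$ with $0<\theta<1$, the two effective sizes are of order

$$
n^{2\theta-1},\qquad n^{(5\theta-2)/3}.
$$

These give the thresholds $1/2$ and $2/5$ stated in § 1. The requirement on $k$ is then met, for large $n$, by $k=\lceil2\log n\rceil$.

## 5. An example with equal effects

### 5·1. *Ranges in which selection is possible*

The least favourable laws in Theorem 3 contain a small high-risk subpopulation. We now show that selection can also be impossible when the covariate distribution is within a constant factor of independence.

Fix $0<\theta<1$ and $s>0$, and put

$$
q=1-\theta,\qquad\tilde n=\lceil n^\theta\rceil,\qquad k=\lceil sb^{-2}\log n\rceil.
$$

Let $\eta$ be $b$ times a sum of $k$ independent uniform signs, and let $\lambda_n$ solve $E\min(\lambda_ne^\eta,1)=\alpha$. Define $\mathcal U_a$ to be the class of laws in $\mathcal P_a(10)$ for which:

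- $Z$ has density between $1/10$ and $10$ relative to the uniform law on $\{-1,1\}^d$;
- exactly $k$ coefficients equal $b$, and the rest vanish;
- $\Lambda_0(1)=\lambda_n$.

The expected number of cases is then comparable to the subcohort size, and $\|\beta\|_2^2/\log n\to s$. Define

$$
\nu_1(s)=\begin{cases}\theta-s/8,&s\le2q,\\ \theta-q\big[1-\{q/(2s)\}^{1/2}\big]^2,&s\ge2q,\end{cases}
\qquad
\nu_2(s)=\begin{cases}\theta-s/8,&s\le q,\\ \theta-(2q-s)^2/(8s),&q\le s\le2q,\\ \theta,&s\ge2q.\end{cases}
$$

**Theorem 4.** *Let $a\in\{1,2\}$, $d\ge2k$ and $\log\log d/\log n\to\omega\in[0,\infty)$. There is a $b_0=b_0(\theta,s,\omega)>0$ such that, for every fixed $b\in(0,b_0]$, as $n\to\infty$:*

(i) *if $\omega<\nu_a(s)$, then $\inf_{P\in\mathcal U_a}P(\hat S_a=S)\to1$;*

(ii) *if $\omega>\nu_a(s)$, then $\sup_{\hat S}\inf_{P\in\mathcal U_a}P(\hat S=S)\to0$.*

The function $\nu_1$ decreases from $\theta$ to $2\theta-1$. In contrast, $\nu_2$ decreases from $\theta$ to $(9\theta-1)/8$ and then returns to $\theta$. Under independent censoring there are therefore three successive ranges of $s$ whenever $(9\theta-1)/8<\omega<\theta$. In the first, enough cases resemble members of the subcohort. In the second, the two groups have separated and no procedure succeeds. In the third, enough cases have such high risk that their failure times identify the model.

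Table 1 collects the conclusions for polynomial $d$, where $\omega=0$. For instance, if $\theta=1/16$ and censoring is independent, selection is possible for $s<1/2$, impossible for $1/2<s<9/8$, and possible for $s>9/8$.

Table 1. *Ranges in which uniformly consistent selection of fixed effects is impossible, with of order $n^\theta$ cases and subcohort members, $k$ of order $\log n$, and polynomial $d\ge2k$; boundary values are not considered*

| Class | Covariate-dependent censoring | Independent censoring |
|---|---|---|
| Bounded relative risks, Theorem 2 | none | none |
| All risk distributions, Theorem 3 | $\theta<1/2$ | $\theta<2/5$ |
| Small equal effects, Theorem 4 | $\theta<1/2$ and $s>s_1$ | $\theta<1/9$ and $8\theta<s<2(1-\theta^{1/2})^2$ |

Here $s_1=8\theta$ for $\theta\le1/5$, and $s_1=q^2/\{2(q^{1/2}-\theta^{1/2})^2\}$ for $1/5\le\theta<1/2$.

### 5·2. *The weighted pseudo-partial likelihood*

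The criterion penalized by Ni et al. (2016) is

$$
\tilde\ell_n(\beta)=\sum_{i=1}^n\Delta_i\left[\beta^{\rm T}Z_i-\log\sum_{l:X_l\ge X_i}\left\{\Delta_l+\frac{(1-\Delta_l)\xi_l}{\hat\alpha(X_i)}\right\}\exp(\beta^{\rm T}Z_l)\right],
$$

where $\hat\alpha(t)$ is the proportion of the noncases at risk at time $t$ who belong to the subcohort.

**Theorem 5.** *In the setting of § 5·1, let $Z$ be uniform on $\{-1,1\}^d$, $\lambda_0\equiv\lambda_n$ and $C\equiv1$. Suppose that $2\theta<s<1-\theta$. For every sufficiently small fixed $b$ there is an $\epsilon_0>0$ such that, with probability tending to one, the restriction of $\tilde\ell_n$ to vectors supported on $S$ has no stationary point within sup-norm distance $\epsilon_0$ of $\beta$.*

Thus the weighted estimator is inconsistent even when the true model is known. If the tuning parameters tend to zero uniformly, the smoothly clipped absolute deviation penalty is eventually constant near each nonzero coefficient. The penalized criterion then has no consistent local maximizer with the correct support.

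On the other hand, suppose also that $s<8\theta$ and $d$ is polynomial in $n$. Theorem 2 and the proof of Theorem 4 show that, for small $b$, $\hat\beta_1$ selects correctly and converges at a polynomial rate. When $\theta<1/9$, estimation therefore remains possible up to four times the number of risk factors beyond which Theorem 5 applies. The value $s=2\theta$ corresponds to the sample size threshold for importance sampling identified by Chatterjee & Diaconis (2018).

## 6. Discussion

Our bounds leave two gaps. The factor $k^2\log n$ is substantial when $k$ grows polynomially, so the thresholds are sharp on the scale of powers of $n$ only when $k=n^{o(1)}$. Also, under independent censoring, the sufficient condition involves $b^3$ and the necessary condition involves $b^2$. This is immaterial for fixed effects, but the rate for vanishing effects remains open in that model. We have not given a limiting distribution or a polynomial-time version of (2).

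The upper bounds exclude time-dependent covariates, and Condition 2 excludes terms that are exact functions of other covariates. The lower bounds remain valid in any larger model. Their construction relies on the covariate distribution being unknown, although Theorem 4 shows that uncertainty up to a constant factor in its density is enough. The polynomial losses require a vanishing sampling fraction, since $m_1\ge\alpha m$ always holds.

For planning purposes, (1) suggests examining how many subcohort members have risks comparable to those of the cases. When established risk factors are available for the whole cohort, stratified sampling (Borgan et al., 2000) is a natural way to increase that number.

## Appendix

### *Proofs of the theorems*

We write $x\lesssim y$, or $y\gtrsim x$, if $x$ is at most a constant times $y$. The constant is absolute in the proofs of Theorems 1 and 3, and depends only on $K$ in the proof of Theorem 2. In the setting of § 5, $x_n\approx n^v$ means that

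$$
\lim_{b\to0}\limsup_{n\to\infty}|\log x_n/\log n-v|=0.
$$

**Lemma A1.** *A true Cox law with covariates in $[-1,1]^d$ and at most $k$ nonzero coefficients is compatible with probability at least $1-1/n$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Let $\mathbb P_l$ be the empirical measure of $l$ independent observations from $P$, and consider a class of sets with shatter coefficient $\Pi$. Each of the ratios $(P-\mathbb P_l)/P^{1/2}$ and $(\mathbb P_l-P)/\mathbb P_l^{1/2}$ is, with probability at least $1-\delta$, bounded over the class by $2[\{\log\Pi(2l)+\log(4/\delta)\}/l]^{1/2}$. Consequently, with probability at least $1-\delta$,

$$
\sup\big|(l\mathbb P_l)^{1/2}-(lP)^{1/2}\big|\le2\{\log\Pi(2l)+\log(8/\delta)\}^{1/2}.
$$

By Sauer's lemma, the half-spaces in § 3·1 pick out at most $d^{2k}(2n+1)^{2k+1}$ subsets of $2n$ points, and intervals pick out at most $(2n+1)^2$. For either family of counts, therefore,

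$$
\log\Pi(2n)+\log(16n)\le8k\log d+(8k+6)\log(2n+1)+\log(16n)\le32k\log(nd).
$$

Apply the inequality with $\delta=1/(2n)$ to the cohort and, conditionally on the $\xi_i$, to the subcohort. □

**Lemma A2.** *Suppose that $|Y|\le1$ and ${\rm var}(Y)\ge1/K$, and put $\kappa=1/(2K^{1/2})$. Then ${\rm pr}(|Y-x|\ge\kappa)\ge3/(16K)$ for every real $x$. If $Y^*$ is an independent copy of $Y$, then ${\rm pr}(Y-Y^*\ge\kappa)\ge3/(32K)$.*

*Proof.* Moving $x$ to the nearest point of $[-1,1]$ cannot increase $|Y-x|$. For $|x|\le1$,

$$
1/K\le E(Y-x)^2\le1/(4K)+4\,{\rm pr}(|Y-x|\ge\kappa).
$$

The second assertion follows by conditioning on $Y^*$ and using symmetry. □

**Lemma A3.** *Let $\eta$ be as in § 5·1, $L=\log n$ and $s_n=kb^2/L$. Then $E(e^{v\eta})\le n^{s_nv^2/2}$ for all real $v$, and every possible value $x$ of $\eta/L$ satisfies*

$$
(k+1)^{-1}n^{-x^2/(2s_n)-b^2x^4/s_n^3}\le{\rm pr}(\eta=xL)\le n^{-x^2/(2s_n)}. \tag{A1}
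$$

*If $\psi$ is Lipschitz and bounded above, then $E\{n^{\psi(\eta/L)}\}\approx n^{\max_x\{\psi(x)-x^2/(2s)\}}$.*

*Proof.* The first assertion follows from $\cosh x\le\exp(x^2/2)$. The bounds for the probability of a type (Cover & Thomas, 2006, Theorem 11.1.4) give

$$
(k+1)^{-1}e^{-kh(y)}\le{\rm pr}(\eta=kby)\le e^{-kh(y)},\qquad h(y)=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}.
$$

Since $y^2/2\le h(y)\le y^2/2+y^4$ for $|y|\le1$, we obtain (A1).

For fixed $b$ we have $s_n\to s$ and $k+1=n^{o(1)}$. The possible values of $\eta/L$ have spacing $2b/L$ and span $[-s_n/b,s_n/b]$. Summing over them proves the upper bound in the last assertion. Retaining only the value nearest a maximizer, and then letting $b\to0$, proves the lower bound. □

*Proof of Theorem* 1. Put $\rho=\lambda\exp(\gamma^{\rm T}W)$. Let $F_0$ be the law under which $(Z_1,\ldots,Z_{k-1})=W$ and $Z_k,\ldots,Z_d$ are independent uniform signs, independent of $W$. Under $P_j$, let $Z$ have density

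$$
h_j=I(\rho\le\alpha)+I(\rho>\alpha)\frac{\exp(-bZ_j)}{\cosh b}
$$

relative to $F_0$. Its conditional mean given $W$ is one, so the law of $W$ is preserved. Let the failure hazard be $r_j=\rho\exp(bZ_j)$. Before time 1, let the censoring hazard be $c_j=4\rho-r_j$ if $a=1$, and $c_j=0$ if $a=2$. Everyone remaining is censored at time 1. This gives (i).

The largest and smallest values of $h_j$ have ratio at most $e^2$. Each one-coordinate conditional law under $P_j$ therefore has density at least $e^{-2}$ relative to its counterpart under $F_0$. Its variance is thus at least $e^{-2}$ times the original variance. If $a=1$, then $\rho\le c_j\le(4e-1)r_j<10r_j$. If $a=2$, then $C\equiv1$. This proves (ii).

Interchanging $Z_j$ and $Z_l$ maps $P_j$ to $P_l$. Hence $m_a$ and the marginal law of $(X,\Delta)$ do not depend on $j$. The total exit rate $\sigma_j=r_j+c_j$ satisfies

$$
\sigma_j\ge\rho/3,\qquad|\sigma_j-\sigma_l|\le3(a-1)b\rho.
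$$

The subdensities for failure at $t<1$, censoring at $t<1$, and survival to time 1 are, respectively,

$$
p_j^{\rm f}=h_jr_je^{-\sigma_jt},\qquad p_j^{\rm c}=h_jc_je^{-\sigma_jt},\qquad p_j^{\rm s}=h_je^{-\sigma_j}.
$$

Define $D(x,y)=x\log(x/y)-x+y$, with $D(0,0)=0$. Taylor's theorem gives

$$
D(x,y)\le\tfrac12\max(x,y)\log^2(x/y). \tag{A2}
$$

Conditionally on the $\xi_i$, the subjects are independent. A noncase outside the subcohort reveals only $(X,\Delta)$, whose law is common to all the $P_j$. The Kullback–Leibler divergence between the observed-data laws is therefore

$$
{\rm KL}_{jl}=n\int\left\{\int_0^1D(p_j^{\rm f},p_l^{\rm f})\,{\rm d}t+\alpha\int_0^1D(p_j^{\rm c},p_l^{\rm c})\,{\rm d}t+\alpha D(p_j^{\rm s},p_l^{\rm s})\right\}{\rm d}F_0. \tag{A3}
$$

When $\rho>\alpha$, the product $h_jr_j=\rho/\cosh b$ does not depend on $j$. It follows that

$$
|\log(p_j^{\rm f}/p_l^{\rm f})|\le2bI(\rho\le\alpha)+3(a-1)b\rho t.
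$$

Since $p_j^{\rm f}\lesssim\rho e^{-\rho t/3}$ for every $j$, (A2) yields

$$
\int_0^1D(p_j^{\rm f},p_l^{\rm f})\,{\rm d}t\lesssim b^2\{\min(\rho,\alpha)+(a-1)\min(\rho^3,1)\}.
$$

The censoring term vanishes if $a=2$. If $a=1$, then $|\log(p_j^{\rm c}/p_l^{\rm c})|\le5b$ and $p_j^{\rm c}\lesssim\rho e^{-4\rho t}$. In both cases, $|\log(p_j^{\rm s}/p_l^{\rm s})|\le2bI(\rho>\alpha)+3b\rho$ and $p_j^{\rm s}\lesssim e^{-\rho/3}$. The last two terms in braces in (A3) thus sum to at most a constant times

$$
\alpha b^2\{\min(\rho,1)+I(\rho>\alpha)\}\le2b^2\min(\rho,\alpha).
$$

Because $\rho\le er_j$ and the law of $\rho$ is preserved, ${\rm KL}_{jl}\le K_0b^2m_a$.

Write $S_j$ for the support under $P_j$. The events $\{\hat S=S_j\}$ are disjoint. Pinsker's inequality gives $P_j(\hat S=S_j)\le P_k(\hat S=S_j)+({\rm KL}_{jk}/2)^{1/2}$, and averaging proves the first bound in (3). Fano's inequality bounds the average probability of success by $(\max_{j,l}{\rm KL}_{jl}+\log2)/\log M$, which proves the second. □

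*Proof of Theorem* 2. Work on the event of Lemma A1. Let $Q$ be any compatible law, and mark quantities under $Q$ with primes. The means $\mu$ and $\mu'$ of any count satisfy $|\mu^{1/2}-(\mu')^{1/2}|\le2V^{1/2}$, so

$$
|\mu-\mu'|\le4(V\mu)^{1/2}+4V. \tag{A4}
$$

For the selection claims it suffices to show that the support of $\beta'$ contains $S$, for every $Q$ considered by the procedure. Since $P$ is itself a candidate, a sparsest candidate then has support exactly $S$.

We first restrict attention to a band of risks. Fix $j$, and let $\phi(x)$ be either $\min(x,\alpha)$ or $\min(x^3,1)$. On $[-1,1]^d$, the function $\log r(z)-\beta_jz_j$ ranges over an interval of length at most $2kK$. Cover this interval by at most $3kK$ disjoint unit intervals. One of them gives a number $\rho>0$ and a set

$$
B=\{z:\rho\le r(z)e^{-\beta_jz_j}<e\rho\},\qquad\pi=P(Z\in B),
$$

such that

$$
n\pi\phi(\rho)\gtrsim k^{-1}nE\phi\{r(Z)\}. \tag{A5}
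$$

Here we used the bounds $e^{-K}\rho\le r(z)\le e^{K+1}\rho$ on $B\cap[-1,1]^d$. Membership of $B$ depends only on $z_{-j}$.

Put $H(t)=\Lambda_0(t)/\Lambda_0(1)$ and $u=\min(\rho,1)$. By continuity there is a $t_0\le1$ with $\rho H(t_0)=u$. For $Z\in B$ and $t\le t_0$, Condition 3 gives

$$
r(Z)H(t)\lesssim u\le1,\qquad P(X\ge t\mid Z)\gtrsim1. \tag{A6}
$$

We now prove (i), taking $\phi(x)=\min(x,\alpha)$. Suppose that $\beta_j\ne\beta'_j$, and set $U(z)=(\beta-\beta')^{\rm T}z$ and $g=\kappa|\beta_j-\beta'_j|$. Let $x_0$ be a median of $U(Z)$ given $Z\in B$ under $P$. Lemma A2, applied conditionally on $Z_{-j}$, shows that $P\{|U(Z)-x_0|\ge g\mid Z\in B\}\gtrsim1$. Hence, for either $x=x_0$ or $x=x_0-g$, both

$$
A_1=B\cap\{U\ge x+g\},\qquad A_2=B\cap\{U\le x\}
$$

have $P$-probability $\gtrsim\pi$.

With $w(z)=\rho/r(z)$, define, for $l=1,2$,

$$
y_l(t)=P(Z\in A_l,\,X\ge t),\qquad\mu_l(t)=E\{w(Z)\Delta I(Z\in A_l,\,X\le t)\}.
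$$

Define $y'_l$ and $\mu'_l$ under $Q$, using the same sets and the same function $w$. Under $P$ we have ${\rm d}\mu_l=\rho y_l\,{\rm d}H$. By (A6),

$$
\Psi:=\int_0^{t_0}y_2\,{\rm d}\mu_1=\int_0^{t_0}y_1\,{\rm d}\mu_2\gtrsim\pi^2u. \tag{A7}
$$

Under $Q$,

$$
{\rm d}\mu'_l(t)=\frac{\rho}{\Lambda_0(1)}E_Q\{e^{-U(Z)}I(Z\in A_l,\,X\ge t)\}\,{\rm d}\Lambda'_0(t).
$$

As $e^{-U}\le e^{-x-g}$ on $A_1$ and $e^{-U}\ge e^{-x}$ on $A_2$,

$$
\int_0^{t_0}y'_2\,{\rm d}\mu'_1\le e^{-g}\int_0^{t_0}y'_1\,{\rm d}\mu'_2. \tag{A8}
$$

To compare (A7) and (A8), put $\epsilon^2=V/\{n\pi\min(\rho,\alpha)\}$. By (A5), $\epsilon^2\lesssim kV/m_1$, which is as small as we wish if $K_1$ is large. Moreover, $V\le\epsilon^2\tilde n\pi$ and $V\le\epsilon^2n\pi u$. Applying (A4) to $R(A_l,t)$ gives

$$
\sup_t|y_l(t)-y'_l(t)|\lesssim\epsilon\pi.
$$

For $v>0$, the set $A_l\cap\{w>v\}$ belongs to $\mathcal A$. Under either law $w(Z)\le e^K$ when $Z\in B$. Thus

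$$
n\mu_l(t)=\int_0^{e^K}EN(A_l\cap\{w>v\},[0,t])\,{\rm d}v,
$$

and the same identity holds under $Q$. For $t\le t_0$, the integrand under $P$ is $\lesssim n\pi u$ by (A6). Hence (A4) gives

$$
\sup_{t\le t_0}|\mu_l(t)-\mu'_l(t)|\lesssim\epsilon\pi u,\qquad\mu'_l(t_0)\lesssim\pi u.
$$

The function $y_2$ is nonincreasing with values in $[0,\pi]$. Writing it as an integral of indicators of initial intervals, we obtain

$$
\left|\int_0^{t_0}y'_2\,{\rm d}\mu'_1-\Psi\right|\le\mu'_1(t_0)\sup_t|y'_2-y_2|+\pi\sup_{t\le t_0}|\mu'_1-\mu_1|\lesssim\epsilon\Psi.
$$

The same holds with the indices interchanged. Taking logarithms in (A8) now gives $g\lesssim\epsilon$. Since $j$ was arbitrary, $\|\beta-\beta'\|_\infty^2\lesssim kV/m_1$. If this bound is less than $b^2$, the support of $\beta'$ contains $S$. This proves (i).

For (ii), let $Q$ have independent censoring. If $m_1\ge m_2/2$, the preceding argument suffices after doubling $K_1$. Otherwise $nE\min\{r(Z)^3,1\}\ge m_2/2$. Suppose, for a contradiction, that $j\in S$ and $\beta'_j=0$. Choose $B$ using $\phi(x)=\min(x^3,1)$, so that $n\pi u^3\gtrsim m_2/k$. Put $g=\kappa b$.

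Draw $Z$ from its law under $P$ given $Z\in B$. Obtain $Z^*$ by independently redrawing $Z_j$ from its conditional law given $Z_{-j}$. The two vectors have the same distribution, and $\beta'^{\rm T}Z=\beta'^{\rm T}Z^*$. By Lemma A2 and symmetry, $\beta^{\rm T}Z-\beta^{\rm T}Z^*\ge g$ with probability $\gtrsim1$. On this event, some $y\in(g/2)\mathbb Z$ satisfies

$$
\beta^{\rm T}Z^*\le y,\qquad\beta^{\rm T}Z\ge y+g/2. \tag{A9}
$$

Both linear predictors lie in a fixed interval of length $2K+1$, so the number of possible $y$ is $\lesssim1/b$. Fix a $y$ for which (A9) has probability $\gtrsim b$, and let $x$ be a median of $\beta'^{\rm T}Z$ given (A9). Then

$$
A_1=B\cap\{\beta^{\rm T}z\ge y+g/2,\ \beta'^{\rm T}z\le x\},\qquad
A_2=B\cap\{\beta^{\rm T}z\le y,\ \beta'^{\rm T}z\ge x\}
$$

belong to $\mathcal A$ and have $P$-probability $\gtrsim b\pi$. The two laws order the risks in these sets in opposite ways.

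Let $J_1=\{t:\rho H(t)\le u/3\}$ and $J_2=\{t:2u/3\le\rho H(t)\le u\}$. Write $G(t)=P(C\ge t)$, and let $F$ be the law of $Z$. For $l,v\in\{1,2\}$, Condition 4 and (A6) give

$$
n_{lv}:=EN(A_l,J_v)=n\int_{A_l}\int_{J_v}r(z)e^{-r(z)H(t)}G(t)\,{\rm d}H(t)\,{\rm d}F(z)\gtrsim nb\pi u. \tag{A10}
$$

For $z_l\in A_l\cap[-1,1]^d$ and $t_v\in J_v$,

$$
\{r(z_1)-r(z_2)\}\{H(t_2)-H(t_1)\}\ge e^{-K}\rho\,\frac g2\,\frac u{3\rho}\gtrsim bu.
$$

The exponential of the left-hand side is the ratio of the integrands of $n_{11}n_{22}$ and $n_{12}n_{21}$. Therefore

$$
\log\frac{n_{11}n_{22}}{n_{12}n_{21}}\gtrsim bu. \tag{A11}
$$

The integral representation in (A10) also holds under $Q$. There $r'(z_1)\le r'(z_2)$ and $H'(t_1)\le H'(t_2)$, so $n'_{11}n'_{22}\le n'_{12}n'_{21}$.

Finally, put $\epsilon^2=V/(nb\pi u)$. Then

$$
\frac{\epsilon^2}{(bu)^2}=\frac V{b^3n\pi u^3}\lesssim\frac{kV}{b^3m_2}\lesssim\frac1{K_1}.
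$$

For large $K_1$, (A4) and (A10) give $|\log(n'_{lv}/n_{lv})|\lesssim\epsilon$. The left-hand side of (A11) is thus $\lesssim\epsilon\lesssim buK_1^{-1/2}$. This contradicts (A11) when $K_1$ is large enough, and proves (ii). □

*Proof of Theorem* 3. For every $r>0$,

$$
\min(r,\alpha)\ge\alpha\min(r,1),\qquad\min(r,\alpha)+\min(r^3,1)\ge\alpha^{2/3}\min(r,1).
$$

For the second inequality, use the first summand if $r\le\alpha^{1/3}$ and the second otherwise. Thus $m_a\ge m_a^*$ on $\mathcal W_a$, and Theorem 2 proves (iii).

For the other direction, let $x=1$ if $a=1$ and $x=\alpha^{1/3}$ if $a=2$, so that $m_a^*=\alpha m_0/x$. Put $\ell=k-1$ and $p=6m_0/(nx)\le1$. Let $\varepsilon\in\{-1,1\}^\ell$ have probabilities proportional to $\exp(-2|\Sigma|)$, where $\Sigma=\sum_l\varepsilon_l$. The central binomial coefficient is the largest, so ${\rm pr}(\Sigma=v)\le e^{2-2|v|}$. Hence

$$
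E(e^{3|\Sigma|/2})\lesssim1,\qquad{\rm pr}(\Sigma\ge0)\ge1/2. \tag{A12}
$$

Let $\zeta$ be an independent Bernoulli variable with mean $p$, and set

$$
W_l=\zeta-\tfrac12+\tfrac12\varepsilon_l,\qquad\gamma=(1,\ldots,1)^{\rm T},\qquad\lambda=xe^{-\ell/2}.
$$

Then $|W_l|\le1$. Given the other signs, the odds of $\varepsilon_l=1$ lie between $e^{-4}$ and $e^4$. Conditioning further on $\zeta$ and the other signs shows that

$$
{\rm var}(W_l\mid W_{-l})\ge e^4/(1+e^4)^2>1/60.
$$

Theorem 1 therefore gives laws in $\mathcal P_a(600)$ whose nonzero coefficients are all at least $b$. Their risks are within a factor $e$ of

$$
\rho=x\exp\{\Sigma/2-\ell(1-\zeta)\}.
$$

By (A12), $m\ge npx/(2e)\ge m_0$, so these laws belong to $\mathcal W_a$.

By (A12) again, the group $\zeta=0$ contributes $\lesssim ne^{-\ell}\le\alpha m_0\le m_a^*$ to $m_a$. The group $\zeta=1$ contributes at most $np\alpha=6m_a^*$ to $m_1$. If $a=2$, its contribution to the cubic term is $\lesssim npx^3=6m_2^*$. Thus $m_a\le K_2m_a^*$, which proves (i). Part (ii) follows from (3) with $\kappa_0=1/(20K_0K_2)$. □

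*Proof of Theorem* 4. Throughout $\mathcal U_a$, the value of $m_a$ is within a factor 10 of its value for uniform $Z$. It suffices to evaluate the latter.

For fixed $g\le0$, Lemma A3 gives $E\min(n^ge^\eta,1)\approx n^{\varphi(g)}$, where

$$
\varphi(g)=\max_x\{\min(g+x,0)-x^2/(2s)\}=\begin{cases}g+s/2,&g\le-s,\\-g^2/(2s),&-s\le g\le0.\end{cases}
$$

This function is continuous and strictly increasing. By monotonicity, $\lambda_n\approx n^g$, where now $g$ solves $\varphi(g)=-q$. Thus

$$
g=-q-s/2\quad(s\le2q),\qquad g=-(2qs)^{1/2}\quad(s\ge2q). \tag{A13}
$$

Changing $\lambda_n$ by a factor $n^\epsilon$ changes $m_a$ by a factor at most $n^{3\epsilon}$. We may therefore replace $\lambda_n$ by $n^g$ when calculating exponents.

By Lemma A3, the exponent of $m_1$ is

$$
1+\max_x\{\min(g+x,-q)-x^2/(2s)\}.
$$

The point $x_0=-q-g$ lies in $(0,s)$, so the maximum is attained there. The exponent is $\theta-x_0^2/(2s)=\nu_1(s)$.

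The exponent of the cubic term in $m_2$ is

$$
1+\max_x[\min\{3(g+x),0\}-x^2/(2s)].
$$

The maximizer is $\min(3s,-g)$. By (A13), the exponent equals

$$
\begin{cases}\theta-2q+3s,&s\le2q/5,\\ \theta-(2q-s)^2/(8s),&2q/5\le s\le2q,\\ \theta,&s\ge2q.\end{cases}
$$

This is at least $\nu_1(s)$ exactly when $s\ge q$. Hence $m_a\approx n^{\nu_a(s)}$ for both values of $a$.

For fixed $b$, both $k^2\log(nd)$ and $\log M$ equal $n^{\omega+o(1)}$, and $M\to\infty$. If $\omega<\nu_a(s)$ and $b$ is small enough, Theorem 2 proves (i). If $\omega>\nu_a(s)$ and $b$ is small enough, then $m_a/\log M\to0$. Apply Theorem 1 with $K=1$, uniform signs $W$, $\gamma=(b,\ldots,b)^{\rm T}$ and $\lambda=\lambda_n$. Since $e^{-2}\le h_j\le e^2$, the resulting laws belong to $\mathcal U_a$. The second bound in (3) proves (ii). □

*Proof of Theorem* 5. Write $\eta_i=\beta^{\rm T}Z_i$, $L=\log n$ and $x_*=(2\theta s)^{1/2}$. Then $x_*<s<q$, and (A13) gives $\lambda_n\approx n^{-q-s/2}$. Fix $0<\epsilon<x_*$ such that $x_*+2\epsilon<s$ and $s+4\epsilon<q$. For sufficiently small fixed $b$, each of the following holds with probability tending to one.

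(a) Every subcohort member has $\eta_i\le(x_*+\epsilon)L$. This follows from (A1) and a union bound, because $x_*^2/(2s)=\theta$.

(b) Some subcohort noncase has $\eta_i\ge(x_*-\epsilon)L$. By (A1), the first possible value above this level has probability at least $n^{-\theta+\delta}$ for some $\delta>0$. The risk at that value tends to zero, since $x_*<q$.

(c) We have $\sum_i\Delta_ie^{\eta_i}\le n^{s+x_*+\epsilon}$. Indeed, with $v=x_*/s\in(0,1)$,

$$
E\sum_i\Delta_ie^{v\eta_i}\le n\lambda_nn^{s_n(1+v)^2/2}\approx n^{v(s+x_*)}.
$$

Now use Markov's inequality and $\sum_i\Delta_ie^{\eta_i}\le(\sum_i\Delta_ie^{v\eta_i})^{1/v}$.

(d) There are between $\tilde n/2$ and $n/2$ cases, and their average $\eta_i$ is at least $(s-\epsilon)L-1$. The number of cases is binomial with mean between $(1-e^{-1})\tilde n$ and $\tilde n$, which gives the first claim. With $v=\epsilon/s$, the expected number of cases having $\eta_i<(s-\epsilon)L$ is at most

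$$
n\lambda_nn^{v(s-\epsilon)}E\{e^{(1-v)\eta}\}\le n\lambda_nn^{v(s-\epsilon)+s_n(1-v)^2/2}\approx n^{\theta-\epsilon^2/(2s)}.
$$

The second claim follows from Markov's inequality and $|\eta_i|\le kb=O(L)$.

Suppose that (a)–(d) hold, and put $\epsilon_0=\epsilon b^2/(2s)$. Let $\beta'$ be supported on $S$ with $\|\beta'-\beta\|_\infty\le\epsilon_0$. For large $n$, $|\beta'^{\rm T}Z_i-\eta_i|\le\epsilon L$ for every $i$. Since $C\equiv1$, each subcohort noncase belongs to every risk set, with weight at least $n/(2\tilde n)\ge n^q/4$.

By (b), the noncases contribute at least $n^{q+x_*-2\epsilon}/4$ to each risk-set sum in $\tilde\ell_n(\beta')$. By (c), the cases contribute at most $n^{s+x_*+2\epsilon}$. The share of the cases is therefore at most $4n^{s-q+4\epsilon}=o(1/L)$. By (a), the average of $\eta_l$ in each risk set, weighted by the terms of that sum, is at most $(x_*+\epsilon)L+1$ for large $n$. Together with (d), this gives

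$$
\beta^{\rm T}\nabla\tilde\ell_n(\beta')\ge\{(s-x_*-2\epsilon)L-2\}\sum_i\Delta_i>0,
$$

simultaneously for all such $\beta'$. As $\beta$ is supported on $S$, none of them is a stationary point of the restricted criterion. □
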